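# SECOND-ORDER OPTIMALITY CONDITIONS FOR SOME QUASILINEAR MAXWELL EQUATIONS OF PARABOLIC TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking problem for a quasilinear parabolic Maxwell equation with constant positive conductivity is analyzed in the control space $L^2$. For an isotropic, strongly monotone, Lipschitz material law of class $C^1$, the control-to-state mapping is shown to be continuously Fréchet differentiable. If the domain, the material law and the initial state are sufficiently smooth and the terminal target has half a derivative, second-order conditions are obtained at every stationary control in $L^q(0,T;L^p)$ with $3/p+2/q<1$. For positive control cost, they characterize quadratic growth in $L^2$ on any closed convex admissible set. A counterexample shows that the order one half cannot be lowered.

**1. Introduction.** This paper is concerned with the optimal control of the eddy current system

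$$
\begin{cases}
\sigma\, y_t+\operatorname{curl}\big(\nu(x,|\operatorname{curl}y|)\operatorname{curl}y\big)=f &\text{in } Q:=\Omega\times(0,T),\\
y\times n=0 &\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0 &\text{in }\Omega .
\end{cases}\tag{1.1}
$$

The Lipschitz domain $\Omega\subset\mathbb R^3$ is bounded and simply connected, its boundary is connected, and $n$ is the outer normal. The conductivity $\sigma>0$ is constant. The control $f$ is a divergence-free current density, and $y$ is a vector potential of the magnetic induction $B=\operatorname{curl}y$.

The associated tracking problem was introduced by Nicaise and Tröltzsch [15], following the work of Yousept [21] on magnetostatics. They proved weak Gâteaux differentiability of the control-to-state mapping in the energy space and derived first-order necessary conditions [15, Theorem 3.8]. Later work on quasilinear magnetic models includes the control of variational inequalities [7] and the solvability of coupled systems [8].

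Second-order conditions are known for scalar parabolic equations whose diffusion coefficient depends on the state [4, 5]. For a principal part depending on the gradient, the closest result known to us is the sufficient condition of Wachsmuth and Roubíček [19] for planar non-Newtonian flows. We are not aware of second-order conditions for (1.1). The difficulty is that the second variation contains a product of three curls, each of which is a priori only square integrable. Moreover, a perturbation of the control that is small in $L^2$ need not be uniformly small at the level of $B$.

We improve the results of [15] as follows. Under the assumptions of that paper, the control-to-state mapping is continuously Fréchet differentiable (Theorem 3.1). Our main result, Theorem 3.5, gives a second-order necessary condition and, for positive control cost, a condition equivalent to quadratic growth. Both the neighborhood and the growth are measured in $L^2(Q)$. The theorem applies if the data are smooth in the sense of Assumptions 2.2 and 2.3, the terminal target has half a derivative, and the reference control satisfies the Serrin-type condition

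$$
\bar f\in L^q(0,T;L^p(\Omega)^3)\quad\text{for some }p,q\in[1,\infty]\text{ with }\frac3p+\frac2q<1. \tag{1.2}
$$

The competing controls need not satisfy (1.2), and no smallness is required. The theorem also applies to Lipschitz domains and laws that are only measurable in $x$, provided that Assumption 2.2 holds and the curl of the adjoint state is bounded. With less than half a derivative of the target, it fails in general (Theorem 3.6).

Condition (1.2) is automatic for pointwise bounded controls, and for finitely many coils with bounded currents and profiles in $L^p$, $p>3$. For the other two admissible sets of [15], we prove (1.2) and uniqueness of the optimal control when the terminal target has one derivative and the control cost is large relative to the uncontrolled tracking error (Theorem 3.8). Whether (1.2) always holds for these two sets is left open.

Our approach rests on a Morrey estimate for $\nabla B$ at the reference control. Its proof adapts classical ideas: the subsolution property of $|B|^2$, due to Uhlenbeck [18] in the elliptic case, the use of the weak Harnack inequality as in [11], blow-up as in [10], and reflection of differential forms as in [13]. A related flow of forms is studied in [14]. A trace inequality in the spirit of Adams [1] then gives strong estimates for all $L^2$ perturbations. The passage from a Taylor expansion to optimality conditions follows [6, 9, 20].

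**2. Regularity of the quasilinear Maxwell evolution system.** Rescaling time only changes $T$ and the weights in the objective, so we take $\sigma=1$. Put $F(x,\xi)=\nu(x,|\xi|)\xi$. The first assumption is in force throughout. It consists of the hypotheses of [15] on $\nu$, without the saturation condition.

**Assumption 2.1.** The function $F$ is measurable in $x$ and of class $C^1$ in $\xi$. There are constants $0<\underline\nu\le\overline\nu$ such that $\nu(x,s)$ and $\partial_s(s\nu(x,s))$ lie in $[\underline\nu,\overline\nu]$ for all $s>0$.

Thus the Jacobian

$$
F_\xi(x,\xi)=\nu I+s\nu_s\,\frac{\xi\otimes\xi}{s^2},\qquad s=|\xi|, \tag{2.1}
$$

is symmetric with spectrum in $[\underline\nu,\overline\nu]$. The second term is read as zero at $\xi=0$. The next two assumptions are used only where stated.

**Assumption 2.2.** The function $F(x,\cdot)$ is of class $C^2$, and $F_{\xi\xi}$ is bounded on $\Omega\times\mathbb R^3$.

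**Assumption 2.3.** The boundary of $\Omega$ is of class $C^2$, and $F_\xi$ is Lipschitz in $x$, uniformly in $\xi$. The initial state belongs to the space $V$ below, and $\operatorname{curl}y_0\in W^{1,p_0}(\Omega)^3$ for some $p_0>3$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, with an index $Q$ for $L^2(Q)$. We abbreviate $L^q(0,T;L^p(\Omega))$ by $L^qL^p$, and similarly $L^2H^1$. The symbol $\lesssim$ hides a generic constant. Let

$$
\begin{aligned}
&\mathcal H=\{v\in L^2(\Omega)^3:\operatorname{div}v=0\},\qquad V=H_0(\operatorname{curl},\Omega)\cap\mathcal H,\qquad V^\theta=[\mathcal H,V]_\theta,\\
&\mathcal U=L^2(0,T;\mathcal H),\qquad W(0,T)=L^2(0,T;V)\cap H^1(0,T;V').
\end{aligned}
$$

We use the norm $\|v\|_V=\|\operatorname{curl}v\|$. The embeddings $V\subset\mathcal H$ and $W(0,T)\subset\mathcal U$ are compact, and $W(0,T)\subset C([0,T];\mathcal H)$; see [3, 15].

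Let $\Phi(x,t,\xi)$ be a Carathéodory function that vanishes at $\xi=0$ and is $\underline\nu$-strongly monotone and $\overline\nu$-Lipschitz in $\xi$. By the theory of monotone operators [16, Section III.4], the problem

$$
w_t+\operatorname{curl}\Phi(\cdot,\operatorname{curl}w)=h\ \text{ in }L^2(0,T;V'),\qquad w(0)=w_0\in\mathcal H, \tag{2.2}
$$

has a unique solution in $W(0,T)$. Testing with $w$ gives, with a constant independent of $\Phi$,

$$
\|w\|_{W(0,T)}\lesssim\|h\|_{L^2(0,T;V')}+\|w_0\|. \tag{2.3}
$$

In particular, (1.1) has a unique solution $G(f)$ for every $f\in\mathcal U$.

**Lemma 2.4** (cf. [15, Lemma 3.1]). *Fix $\Phi$ and $w_0$. If $h_j\rightharpoonup h$ in $\mathcal U$, then the solutions of (2.2) satisfy $w_j\to w$ in $L^2(0,T;V)$ and $w_j(T)\to w(T)$ in $\mathcal H$.*

*Proof.* By (2.3), $\{w_j-w\}$ is relatively compact in $\mathcal U$. Hence

$$
\tfrac12\|(w_j-w)(T)\|^2+\underline\nu\|\operatorname{curl}(w_j-w)\|_Q^2\le(h_j-h,w_j-w)_Q\to0 .\qquad\square
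$$

**2.1. Strong solutions.** For the rest of Section 2, Assumptions 2.2 and 2.3 hold. Let
$$X=\{v\in H^1(\Omega)^3:v\cdot n=0\text{ on }\partial\Omega\}.$$
We use two known facts. First, the $L^2$ fields with curl and divergence in $L^2$ and with vanishing normal or tangential trace embed continuously in $H^1$ [3, Theorems 2.9 and 2.12]. Second,

$$
(\operatorname{curl}u,\operatorname{curl}v)+(\operatorname{div}u,\operatorname{div}v)=(\nabla u,\nabla v)+\int_{\partial\Omega}\mathcal B(u,v)\qquad\forall u,v\in X, \tag{2.4}
$$

where the bounded bilinear form $\mathcal B$ is, up to sign, the second fundamental form [12, Theorem 3.1.1.1].

Define
$$\mathcal Y=\{w\in H^1(0,T;\mathcal H)\cap L^2(0,T;V):\operatorname{curl}w\in L^2(0,T;X)\}.$$
For $w\in\mathcal Y$ and $b=\operatorname{curl}w$, we have $\langle b_t,v\rangle=(w_t,\operatorname{curl}v)$ for all $v\in H^1(\Omega)^3$. Hence $b_t\in L^2(0,T;(H^1)')$, and $\mathcal Y$ embeds continuously in $C([0,T];V)$ and compactly in $L^2(0,T;V)$. Interpolation between $L^\infty L^2$ and $L^2L^6$ gives

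$$
\|\operatorname{curl}w\|_{L^4L^3}\lesssim\|w\|_{\mathcal Y}. \tag{2.5}
$$

Let $\mathbb B_r(x)$ be the Euclidean ball. For $\zeta=(x,t)\in\overline\Omega\times\mathbb R$, put
$$\Omega_r(x)=\Omega\cap\mathbb B_r(x),\qquad Q_r(\zeta)=\Omega_r(x)\times(t-r^2,t).$$
We denote the mean over a set $S$ by $\operatorname{av}_S$. Fix $r_0\le\min\{1,\sqrt T\}$ so small that each $\Omega_r(x)$ with $r\le r_0$ is star-shaped with respect to a ball of radius comparable to $r$. The scaled Poincaré and Sobolev inequalities then hold uniformly on these sets. Moreover,

$$
\operatorname{av}_{Q_r}|b-\operatorname{av}_{Q_r}b|^2\lesssim r^2\operatorname{av}_{Q_r}\big(|\nabla b|^2+|w_t|^2\big),\qquad b=\operatorname{curl}w. \tag{2.6}
$$

Indeed, take $0\le\chi\in C_c^\infty(\Omega_r)$ with $\int\chi=1$ and $|\nabla\chi|\lesssim r^{-4}$. The spatial Poincaré inequality controls $b(t)-\int\chi b(t)$, and the time derivative of $\int\chi b$ is $-\int\nabla\chi\times w_t$.

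**Definition 2.5.** For $K,\alpha>0$, let $\mathcal M(K,\alpha)$ be the set of all $\bar B\in L^2(0,T;X)$ with
$$
\int_{Q_r(\zeta)\cap Q}|\nabla\bar B|^2\le Kr^{3+2\alpha}\qquad\forall\zeta\in\overline\Omega\times\mathbb R,\ 0<r\le r_0 .
$$

**Lemma 2.6.** *Let $\bar B\in\mathcal M(K,\alpha)$ and $\varepsilon>0$. For all $w\in\mathcal Y$, the field $b=\operatorname{curl}w$ satisfies*
$$
\big\||\nabla\bar B|\,b\big\|_Q\le\varepsilon\|w\|_{\mathcal Y}+C(\varepsilon,K,\alpha)\|b\|_Q .
$$

*Proof.* Extend $w$ evenly across $t=0$. Put $g=|\nabla b|+|w_t|$ and $r_k=2^{-k}R$, where $R\le r_0$. At each Lebesgue point, telescoping and (2.6) give
$$
|b(\zeta)|\lesssim\big(\operatorname{av}_{Q_R(\zeta)}|b|^2\big)^{1/2}+\sum_{k\ge0}r_k\big(\operatorname{av}_{Q_{r_k}(\zeta)}g^2\big)^{1/2}.
$$
If $(x',t')\in Q_r(\zeta)$ and $\zeta\in Q$, then $\zeta\in Q_r(x',t'+r^2)$. By Fubini's theorem,
$$
\int_Q|\nabla\bar B(\zeta)|^2\operatorname{av}_{Q_r(\zeta)}g^2\,d\zeta\lesssim Kr^{2\alpha-2}\|g\|_Q^2,
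$$
and likewise with $b$ in place of $g$. Minkowski's inequality yields
$$\big\||\nabla\bar B|\,b\big\|_Q\le C(K,\alpha)\big(R^{\alpha-1}\|b\|_Q+R^\alpha\|g\|_Q\big).$$
It remains to choose $R$ small. $\square$

**Lemma 2.7.** *Let $\bar B\in\mathcal M(K,\alpha)$, and let*
$$
\Phi(\cdot,\xi)=F(\cdot,\bar B+\xi)-F(\cdot,\bar B)\qquad\text{or}\qquad\Phi(\cdot,\xi)=F_\xi(\cdot,\bar B)\xi .
$$
*For $h\in\mathcal U$ and $w_0\in V$, the solution of (2.2) belongs to $\mathcal Y$, and*
$$
\|w\|_{\mathcal Y}\le C(K,\alpha)\big(\|h\|_Q+\|w_0\|_V\big). \tag{2.7}
$$
*Moreover, $\Phi(\cdot,\operatorname{curl}w)\in L^2(0,T;X)$, and the equation holds a.e. in $Q$.*

*Proof.* In both cases $\Phi(x,t,\xi)=\Psi(x,\bar B(x,t),\xi)$, where
$$|\Psi(x,\eta,\xi)-\Psi(x',\eta',\xi)|\lesssim(|x-x'|+|\eta-\eta'|)|\xi|.$$
Take any $w\in\mathcal Y$, and put $b=\operatorname{curl}w$ and $H=\Phi(\cdot,b)$. Differentiation along almost all coordinate lines gives
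$$
|\partial_kH-\Phi_\xi(\cdot,b)\partial_kb|\lesssim(1+|\nabla\bar B|)|b|. \tag{2.8}
$$
By Lemma 2.6, $H\in L^2H^1$. The trace of $H$ is a linear combination of the traces of $\bar B$ and $b$, so $H\in L^2(0,T;X)$. We apply (2.4), using $\operatorname{div}b=0$ and $\|b\|_{L^2(\partial\Omega)}^2\lesssim\|b\|\|b\|_{H^1}$. This gives
$$
(\operatorname{curl}H,\operatorname{curl}b)\ge\tfrac12\underline\nu\|\nabla b\|^2-C\|(1+|\nabla\bar B|)b\|^2. \tag{2.9}
$$

Let $\phi_k\in V$ be an orthonormal basis of $\mathcal H$ consisting of eigenfunctions of the form $(\operatorname{curl}\cdot,\operatorname{curl}\cdot)$. Since $H_0(\operatorname{curl},\Omega)=V\oplus\nabla H_0^1(\Omega)$, the field $\operatorname{curl}\operatorname{curl}\phi_k$ is a multiple of $\phi_k$. Thus $\operatorname{curl}\phi_k\in X$.

Let $P_m$ be the projection onto the first $m$ eigenfunctions. The Galerkin solutions $w_m$ belong to $\mathcal Y$. With the corresponding fields $b_m$ and $H_m$, they satisfy
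$$\partial_tw_m=P_m(h-\operatorname{curl}H_m),\qquad w_m(0)=P_mw_0.$$
Testing with $w_m$ bounds $\|b_m\|_Q$ by a multiple of $\|h\|_Q+\|w_0\|$. Next, test with $\operatorname{curl}b_m$, which lies in the range of $P_m$, and use (2.9). Estimating $\partial_tw_m$ from the equation and (2.8), we obtain
$$
\|w_m\|_{\mathcal Y}\lesssim\|h\|_Q+\|w_0\|_V+\|(1+|\nabla\bar B|)b_m\|_Q .
$$
Lemma 2.6 now gives (2.7) for $w_m$. The compactness of $\mathcal Y\subset L^2(0,T;V)$ allows us to pass to the limit. Finally, $w_t+\operatorname{curl}H-h$ takes values in $\mathcal H$ and is orthogonal to the dense subspace $V$, so it vanishes. $\square$

Taking $\bar B=0$ shows that $G(f)\in\mathcal Y$ for all $f\in\mathcal U$.

**2.2. A Morrey estimate for the magnetic induction.**

**Theorem 2.8.** *Let Assumptions 2.2 and 2.3 hold, and let $3/p+2/q<1$ and $M>0$. There are $K,\alpha>0$ such that $\operatorname{curl}G(f)\in\mathcal M(K,\alpha)$ for all $f\in\mathcal U$ with $\|f\|_{L^qL^p}\le M$.*

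*Proof.* Constants may depend on the fixed data and on $p,q,M$, but not otherwise on $f$. Put $y=G(f)$, $B=\operatorname{curl}y$, $H=F(\cdot,B)$ and $A=F_\xi(\cdot,B)$. By Lemma 2.7, $|\partial_kH-A\partial_kB|\lesssim|B|$ and
$$
\langle B_t,v\rangle+(\operatorname{curl}H,\operatorname{curl}v)=(f,\operatorname{curl}v)\qquad\forall v\in H^1(\Omega)^3. \tag{2.10}
$$
Define
$$\mathcal A(v)=\sum_kA\partial_kB\cdot\partial_kv-\Big(\sum_k(A\partial_kB)_k\Big)\operatorname{div}v.$$
We insert (2.4) in (2.10) and apply the $W^{1,1}$ trace inequality to $|B||v|$. For $v\in X$, this gives
$$
\Big|\langle B_t,v\rangle+\int_\Omega\mathcal A(v)\Big|\lesssim\int_\Omega\big[(|f|+|B|)|\nabla v|+(|B|+|\nabla B|)|v|\big]. \tag{2.11}
$$

Let $s=|B|$ and $u=1+s^2/2$. From (2.1) and $\operatorname{div}B=0$ we get
$$B\cdot A\partial_kB=(\nu+s\nu_s)\partial_ku,\qquad \sum_k(A\partial_kB)_k=s\nu_s\,\frac{B\cdot\nabla u}{s^2}.$$
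Therefore, for scalar $\psi$,
$$
\mathcal A(\psi B)=\psi\sum_kA\partial_kB\cdot\partial_kB+a\nabla u\cdot\nabla\psi,\qquad a=(\nu+s\nu_s)I-s\nu_s\frac{B\otimes B}{s^2}. \tag{2.12}
$$
The eigenvalues of $a$ are $\nu$ and $\nu+s\nu_s$, which lie in $[\underline\nu,\overline\nu]$.

*Step 1: $B$ is bounded.* For $l,k\ge1$, put
$$\psi=\min\{u,k\}^{l-1},\qquad\omega=(u\psi)^{1/2},\qquad\Theta(u)=\int_0^u\min\{\tau,k\}^{l-1}d\tau.$$
Then $\langle B_t,\psi B\rangle=\frac d{dt}\int_\Omega\Theta(u)$, and
$$
\omega^2/l\le\Theta(u)\le\omega^2,\qquad|\nabla(\psi B)|\le2l\psi|\nabla B|,\qquad|\nabla\omega|\le l\psi^{1/2}|\nabla B| .
$$
Since $a\nabla u\cdot\nabla\psi\ge0$, (2.11), (2.12) and Young's inequality give
$$
\frac d{dt}\int_\Omega\Theta(u)+\frac{\underline\nu}2\int_\Omega\psi|\nabla B|^2\lesssim l^2\int_\Omega(1+|f|)^2\omega^2 .
$$
Let $1/\tilde p=1/2-1/p$ and $1/\tilde q=1/2-1/q$. Then $3/\tilde p+2/\tilde q=3m/2$ for some $m>1$, and $L^\infty L^2\cap L^2H^1\subset L^{m\tilde q}L^{m\tilde p}$. By Hölder's inequality,
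$$
\|\omega\|^2_{L^{m\tilde q}L^{m\tilde p}}\lesssim l^4\big(\|\omega\|_{L^{\tilde q}L^{\tilde p}}^2+\|u(0)\|_{L^\infty}^l\big).
$$
Put $N_l=\max\{\|u(0)\|_{L^\infty},\|u^{l/2}\|_{L^{\tilde q}L^{\tilde p}}^{2/l}\}$. Letting $k\to\infty$ gives $N_{ml}\le(Cl^4)^{1/l}N_l$. By Lemma 2.7, $N_1\lesssim1$. Iteration over $l=m^i$ yields $|B|\lesssim1$.

*Step 2: Local energy estimates.* For $t<0$, set $y=y_0$ and $f=\operatorname{curl}F(\cdot,\operatorname{curl}y_0)\in L^{p_0}(\Omega)^3$. Then (2.10) and (2.11) hold for a.e. $t<T$. With $\beta=\min\{1-3/p-2/q,\,1-3/p_0\}$, we have
$$r^2\operatorname{av}_{Q_r}|f|^2\lesssim r^{2\beta}.$$
For $\zeta=(x,t)$ with $t\le T$, define $D(r)=D(\zeta,r)$ and $E(r)=E(\zeta,r)$ by
$$
D(r)^2=r^2\operatorname{av}_{Q_r}|\nabla B|^2,\qquad E(r)^2=\operatorname{av}_{Q_r}|B-\operatorname{av}_{Q_r}B|^2 .
$$
We claim that
$$
E(r)\lesssim D(r)+r^\beta,\qquad D(r)\lesssim1,\qquad D(r)^2\lesssim E(4r)D(4r)+r^{2\beta}, \tag{2.13}
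$$
as long as all radii involved are at most $r_0$.

The first inequality follows from (2.6), since $|y_t|\lesssim1+|f|+|\nabla B|$. For the other two, let $c\in C^1(\overline\Omega)^3$ satisfy $|c|+|\nabla c|\lesssim1$ and $c\cdot n=0$ on $\partial\Omega\cap\mathbb B_{2r}(x)$. Insert $v=\eta^2(B-c)$ in (2.11), where $\eta$ is a parabolic cutoff between $Q_r$ and $Q_{2r}$. No derivative of $B$ occurs in $\operatorname{div}v$. Hence Young's inequality gives
$$
D(r)^2\lesssim\operatorname{av}_{Q_{2r}}|B-c|^2+r^{2\beta}. \tag{2.14}
$$
The choice $c=0$ shows that $D(r)\lesssim1$.

Now put $c_0=\operatorname{av}_{Q_{4r}}B$. If $\mathbb B_{2r}(x)\subset\Omega$, take $c=c_0$. Otherwise take $c=c_0-(c_0\cdot N)N$, where $N$ is a $C^1$ extension of $n$. In that case choose $x_1\in\partial\Omega\cap\mathbb B_{2r}(x)$, and let $\Gamma=\partial\Omega\cap\mathbb B_r(x_1)$. On $\Gamma$ we have $|c_0\cdot n|\le|B-c_0|$, and
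$$
\int_\Gamma|B-c_0|^2\lesssim\int_{\Omega_{4r}(x)}\big(r^{-1}|B-c_0|^2+|B-c_0||\nabla B|\big).
$$
We average in time and use the Lipschitz continuity of $N$ to find
$$|c_0\cdot N|^2\lesssim E(4r)^2+E(4r)D(4r)+r^2\quad\text{on }\Omega_{2r}(x).$$
In both cases, (2.14) and the first inequality of (2.13) imply the third.

*Step 3: Blow-up limits.* Consider controls $f_j$ as in the theorem, with fields $B_j,H_j$, points $\zeta_j=(x_j,t_j)$, and radii $r_j\to0$. Write
$$g^\sharp(x,t)=g(x_j+r_jx,t_j+r_j^2t),\qquad\Omega^j=(\Omega-x_j)/r_j,\qquad \mathcal P_R=\mathbb B_R(0)\times(-R^2,0).$$
Along a subsequence, $x_j\to x_*$, and $\Omega^j$ converges locally in the $C^1$ sense to a set $U$. This set is either $\mathbb R^3$ or a half-space with $0\in\overline U$. Let $b_j=(B_j^\sharp-c_j)/\varepsilon_j$, with constant vectors $c_j$, in one of two situations:

- (N) $c_j=c_*=0$ and $\varepsilon_j=1$. We set $\Phi_*(\xi)=F(x_*,\xi)$.
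- (L) $c_j\to c_*$, $\varepsilon_j\to0$ and $r_j^\beta/\varepsilon_j\to0$. We set $\Phi_*(\xi)=F_\xi(x_*,c_*)\xi$.

Suppose that $b_j$ and $\nabla b_j$ are bounded in $L^2(\mathcal P_R\cap\{x\in\Omega^j\})$. We have
$$
\varepsilon_j^{-1}\partial_kH_j^\sharp=F_\xi(x_j+r_jx,B_j^\sharp)\partial_kb_j+O(r_j/\varepsilon_j),\qquad\varepsilon_j^{-1}r_jf_j^\sharp\to0\ \text{ in }L^2 .
$$
By (2.10) and the Aubin–Lions lemma, a subsequence of $b_j$ converges to some $b$ in $L^2(U'\times(-R^2,0))$ for every $U'\Subset U\cap\mathbb B_R$. Since $b_j$ is bounded in $L^2L^6$, the extensions by zero converge in $L^2(\mathcal P_R)$. The gradients, extended by zero, converge weakly. Consequently $\operatorname{div}b=0$ and
$$
\int_{-R^2}^0\int_{U\cap\mathbb B_R}\big(-b\cdot v_t+\operatorname{curl}\Phi_*(b)\cdot\operatorname{curl}v\big)=0\qquad\forall v\in C_c^\infty(\mathcal P_R)^3. \tag{2.15}
$$

Assume that $\partial U$ meets $\mathbb B_R$, and let $n_*$ be its outer normal. On $\partial\Omega^j\cap\mathbb B_R$, the normal equals $n_j+O(r_j)$ with constant vectors $n_j\to n_*$. The normal trace of $b_j$ is therefore $-c_j\cdot n_j/\varepsilon_j+o(1)$, uniformly. Pass to the limit in
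$$\iint_{\Omega^j} b_j\cdot\nabla\phi=\iint_{\partial\Omega^j}\phi\,b_j\cdot n,\qquad\phi\in C_c^\infty(\mathcal P_R).$$
We see that $-c_j\cdot n_j/\varepsilon_j$ has a finite limit $m_*$, that $b\cdot n_*=m_*$ on $\partial U$, and that $c_*\cdot n_*=0$. In situation (N), $m_*=0$. In situation (L), we replace $b$ by $b-m_*n_*$, which preserves (2.15).

Let $\pi$ be the reflection across $\partial U$, with linear part $\Sigma=I-2n_*\otimes n_*$. By (2.1) and $\Sigma c_*=c_*$, we have $\Phi_*(\Sigma\xi)=\Sigma\Phi_*(\xi)$. Since $0\in\overline U$, the map $\pi$ sends $\mathbb B_R\setminus\overline U$ into $\mathbb B_R\cap U$. Define $b(x,t)=\Sigma b(\pi x,t)$ outside $U$. This extension is divergence-free and belongs to $L^2H^1$. Adding (2.15) for $v$ and for $\Sigma v\circ\pi$ gives
$$
b_t+\operatorname{curl}\operatorname{curl}\Phi_*(b)=0,\qquad\operatorname{div}b=0\qquad\text{in }\mathcal P_R . \tag{2.16}
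$$
If $\partial U$ does not meet $\mathbb B_R$, then (2.16) is the same as (2.15).

*Step 4: Smallness at some scale.* We claim that for all $\varepsilon>0$ and $\rho_1\in(0,r_0]$ there is $\rho_2>0$ with the following property: for every $f$ and $\zeta$, some $r\in[\rho_2,\rho_1]$ satisfies $D(\zeta,r)\le\varepsilon$.

Otherwise there are $f_j,\zeta_j$ with $D_j(\zeta_j,r)>\varepsilon$ for all $r\in[1/j,\rho_1]$. Apply Step 3 in situation (N), with $r_j=j^{-1/2}$ and a diagonal argument in $R$. By (2.13), we obtain a bounded solution of (2.16) on $\mathbb R^3\times(-\infty,0)$ such that
$$
R^2\operatorname{av}_{\mathcal P_R}|\nabla b|^2\lesssim1,\qquad\operatorname{av}_{\mathcal P_R}|b-\operatorname{av}_{\mathcal P_R}b|^2\gtrsim\varepsilon^4\qquad\forall R>0. \tag{2.17}
$$
Put $g=\frac12(\|b\|_{L^\infty}^2-|b|^2)$. Testing (2.16) with $\psi b$ and using (2.12), we find
$$
g_t-\operatorname{div}(a\nabla g)\ge\underline\nu|\nabla b|^2 \tag{2.18}
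$$
in the weak sense.

We use the weak Harnack inequality for nonnegative supersolutions of uniformly parabolic equations [17]. For $\rho>0$ and $t_1<t_2<t_3<0$, it states that
$$
\int_{t_1}^{t_2}\int_{\mathbb B_\rho}g\le C\operatorname*{ess\,inf}_{\mathbb B_\rho\times(t_3,0)}g,
$$
where $C$ depends only on these sets and on $\underline\nu,\overline\nu$. Apply it to $g(Rx,R^2t)$. Since $\operatorname{ess\,inf}g=0$, these functions tend to zero in $L^1_{\rm loc}$ as $R\to\infty$.

By (2.16), (2.17) and the Aubin–Lions lemma, a sequence of the fields $b(Rx,R^2t)$, $R\to\infty$, converges in every $L^2(\mathcal P_\rho)$ to a solution $b^\infty$ of (2.16). Its modulus is constant, so (2.18) for $b^\infty$ gives $\nabla b^\infty=0$. By (2.16), $b^\infty$ is constant. This contradicts the lower bound in (2.17).

*Step 5: Decay.* Put $\Lambda(r)=D(\zeta,r)+r^{\beta/2}$. We claim that there are $\theta\in(0,1)$ and $\varepsilon>0$, independent of $f$ and $\zeta$, such that
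$$
\Lambda(r)\le\varepsilon\quad\Longrightarrow\quad\Lambda(\theta r)\le\tfrac12\Lambda(r). \tag{2.19}
$$

Take any sequence $f_j,\zeta_j,r_j$ with $\varepsilon_j:=\Lambda_j(r_j)\to0$, and let $c_j=\operatorname{av}_{Q_{r_j}(\zeta_j)}B_j$. By (2.13), a subsequence is in situation (L) with $R=1$, and its limit satisfies $\|b\|_{L^2H^1}\lesssim1$.

The system (2.16) is now linear with constant coefficients. Testing with $\eta^2b$ bounds the $L^\infty L^2\cap L^2H^1$ norm on a smaller cylinder by the $L^2$ norm on a larger one. After mollification, the same applies to all spatial derivatives of $b$. By Sobolev embedding and the equation, $|\nabla b|+|b_t|\lesssim1$ on $\mathcal P_{1/4}$. Hence
$$\limsup_jE_j(\rho r_j)/\varepsilon_j\lesssim\rho\qquad\text{for }\rho\le1/4.$$

Let $d(\rho)=\limsup_jD_j(\rho r_j)/\varepsilon_j$. Then $d(1/4)\lesssim1$, and (2.13) gives $d(\rho)^2\lesssim\rho\,d(4\rho)$ for $\rho\le1/16$. By induction, $d(4^{-k})\le C_04^{-k}$, where $C_0$ does not depend on the sequence. Choose $\theta=4^{-k}$ with $C_0\theta+\theta^{\beta/2}<1/2$. Then $\Lambda_j(\theta r_j)<\frac12\Lambda_j(r_j)$ eventually along the subsequence. If (2.19) failed for every $\varepsilon$, there would be a sequence violating this inequality for all $j$. This proves the claim.

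Finally, choose $\rho_1$ with $\rho_1^{\beta/2}\le\varepsilon/2$. Step 4 provides, for each $f$ and $\zeta$, a radius $r\in[\rho_2,\rho_1]$ with $\Lambda(r)\le\varepsilon$. Iterate (2.19), and use $D\lesssim1$ for the larger radii. This gives $D(\zeta,\rho)\lesssim\rho^\alpha$ for all $\rho\le r_0$, where $\theta^\alpha=1/2$. $\square$

**3. Optimal control.** As in [15], let $\lambda_T,\lambda_Q,\lambda_f\ge0$, $y_T\in\mathcal H$ and $y_Q\in\mathcal U$, and let $F_{ad}\subset\mathcal U$ be nonempty, closed and convex. If $\lambda_T=0$, we take $y_T=0$. The problem is

$$
\min_{f\in F_{ad}}\ \hat J(f):=\frac{\lambda_T}2\|G(f)(T)-y_T\|^2+\frac{\lambda_Q}2\|G(f)-y_Q\|_Q^2+\frac{\lambda_f}2\|f\|_Q^2 . \tag{OCP}
$$

Local optimality always refers to the norm of $\mathcal U$. For a control $\bar f$, write $\bar y=G(\bar f)$, $\bar B=\operatorname{curl}\bar y$ and $\bar A=F_\xi(\cdot,\bar B)$. The linearized state $z_h$ and the adjoint state $\bar\varphi$ are the solutions in $W(0,T)$ of

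$$
\begin{aligned}
\partial_tz_h+\operatorname{curl}(\bar A\operatorname{curl}z_h)&=h,& z_h(0)&=0,\\
-\bar\varphi_t+\operatorname{curl}(\bar A\operatorname{curl}\bar\varphi)&=\lambda_Q(\bar y-y_Q),&\bar\varphi(T)&=\lambda_T(\bar y(T)-y_T).
\end{aligned}\tag{3.1}
$$

We set $\bar d=\bar\varphi+\lambda_f\bar f$.

**3.1. Differentiability of the control-to-state mapping.**

**Theorem 3.1.** *Under Assumption 2.1 alone, $G:\mathcal U\to W(0,T)$ is continuously Fréchet differentiable, and $G'(\bar f)h=z_h$.*

*Proof.* Let $A$ be a measurable symmetric matrix field with spectrum in $[\underline\nu,\overline\nu]$. Denote by $S(A):\mathcal U\to W(0,T)$ the solution operator of (2.2) with $\Phi=A\xi$ and $w_0=0$. Suppose that such fields $A_j$ converge to $A$ in measure. By (2.3),
$$
\|(S(A_j)-S(A))h\|_{W(0,T)}\lesssim\|(A_j-A)\operatorname{curl}S(A)h\|_Q .
$$
The multiplication operators $A_j-A$ are uniformly bounded and tend to zero strongly on $L^2(Q)^3$. The operator $\operatorname{curl}S(A)$ is compact by Lemma 2.4. Hence $S(A_j)\to S(A)$ in operator norm.

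Now let $w=G(\bar f+h)-\bar y$. Then
$$w=S(A_h)h,\qquad A_h=\int_0^1F_\xi(\cdot,\bar B+\tau\operatorname{curl}w)\,d\tau.$$
As $h\to0$, (2.3) gives $\operatorname{curl}w\to0$ in $L^2(Q)^3$. Thus both $A_h$ and $F_\xi(\cdot,\bar B+\operatorname{curl}w)$ tend to $\bar A$ in measure. The first convergence gives differentiability, and the second gives continuity of the derivative. $\square$

With $w$ as in this proof, let
$$\mathcal R(h)=F(\cdot,\bar B+\operatorname{curl}w)-F(\cdot,\bar B)-\bar A\operatorname{curl}w.$$
Test the equation for $w$ with $\bar\varphi$ and the adjoint equation with $w$. Expanding the squares in $\hat J$ gives the exact identity

$$
\begin{aligned}
\hat J(\bar f+h)-\hat J(\bar f)={}&(\bar d,h)_Q+\tfrac12\big(\lambda_f\|h\|_Q^2+\lambda_T\|w(T)\|^2+\lambda_Q\|w\|_Q^2\big)\\
&-(\mathcal R(h),\operatorname{curl}\bar\varphi)_Q .
\end{aligned}\tag{3.2}
$$

The same computation with $z_h$ shows that $\bar d$ is the gradient of $\hat J$. We thus recover [15, Theorem 3.8]: every local minimizer is *stationary*, that is,
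$$
(\bar d,f-\bar f)_Q\ge0\qquad\forall f\in F_{ad}. \tag{3.3}
$$

**3.2. Second-order optimality conditions.**

3.2.1. *Expansion of the reduced functional.*

**Definition 3.2.** Let Assumption 2.2 hold. A control $\bar f\in\mathcal U$ is called *regular* if one of the following is true:

- (R1) Assumption 2.3 holds, $y_T\in V^{1/2}$, and $\bar f$ satisfies (1.2).
- (R2) $\operatorname{curl}\bar\varphi\in L^\infty(Q)^3$.

**Lemma 3.3.** *Under Assumption 2.2 and (R1), we have $\operatorname{curl}\bar\varphi\in L^2L^3$ and*
$$
\|G(\bar f+h)-\bar y\|_{\mathcal Y}+\|z_h\|_{\mathcal Y}\lesssim\|h\|_Q\qquad\forall h\in\mathcal U . \tag{3.4}
$$
*The constant is uniform for $\bar f$ in bounded subsets of $L^qL^p$.*

*Proof.* By Theorem 2.8, $\bar B\in\mathcal M(K,\alpha)$. The two cases of Lemma 2.7 give (3.4).

The class $\mathcal M(K,\alpha)$ is invariant under time reversal, so Lemma 2.7 also applies to the adjoint equation. The part of $\bar\varphi$ generated by the source term therefore lies in $\mathcal Y$. For zero source, the linear map $\varphi(T)\mapsto\operatorname{curl}\varphi$ is bounded from $\mathcal H$ to $L^2L^2$ by (2.3), and from $V$ to $L^2L^6$ by (2.7). By interpolation, it is bounded from $V^{1/2}$ to $L^2L^3$. Since $\bar y(T)\in V$, we have $\bar\varphi(T)\in V^{1/2}$. $\square$

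By (2.3), (2.5) and Lemma 3.3, the quadratic form

$$
\begin{aligned}
\mathcal Q(h)={}&\lambda_f\|h\|_Q^2+\lambda_T\|z_h(T)\|^2+\lambda_Q\|z_h\|_Q^2\\
&-\int_QF_{\xi\xi}(x,\bar B)[\operatorname{curl}z_h,\operatorname{curl}z_h]\cdot\operatorname{curl}\bar\varphi\,dx\,dt
\end{aligned}\tag{3.5}
$$

is bounded on $\mathcal U$ at every regular control.

**Theorem 3.4.** *If $\bar f$ is regular, then $h\mapsto\mathcal Q(h)-\lambda_f\|h\|_Q^2$ is weakly sequentially continuous on $\mathcal U$, and*
$$
\hat J(\bar f+h)=\hat J(\bar f)+(\bar d,h)_Q+\tfrac12\mathcal Q(h)+o(\|h\|_Q^2)\qquad\text{as }\|h\|_Q\to0 .
$$

*Proof.* Let $t_j\downarrow0$ and $h_j\rightharpoonup h$, and put $v_j=(G(\bar f+t_jh_j)-\bar y)/t_j$. By Theorem 3.1 and Lemma 2.4, both $v_j$ and $z_{h_j}$ converge to $z_h$ in $L^2(0,T;V)$, and their terminal values converge in $\mathcal H$. Consider the two sequences
$$
\frac{2\mathcal R(t_jh_j)}{t_j^2}=2\int_0^1(1-\tau)F_{\xi\xi}(\cdot,\bar B+\tau t_j\operatorname{curl}v_j)[\operatorname{curl}v_j,\operatorname{curl}v_j]\,d\tau
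$$
and $F_{\xi\xi}(\cdot,\bar B)[\operatorname{curl}z_{h_j},\operatorname{curl}z_{h_j}]$. By Vitali's theorem, both converge in $L^1(Q)^3$ to $F_{\xi\xi}(\cdot,\bar B)[\operatorname{curl}z_h,\operatorname{curl}z_h]$.

Under (R2), this allows us to pass to the limit after pairing with $\operatorname{curl}\bar\varphi$. Under (R1), both sequences are bounded in $L^2L^{3/2}$ by (2.5) and (3.4). They therefore converge weakly in that space, and we can again pass to the limit because $\operatorname{curl}\bar\varphi\in L^2L^3$.

This proves the weak continuity. By (3.2), it also shows that the Taylor remainder at $t_jh_j$ is $o(t_j^2)$. Every nonzero null sequence in $\mathcal U$ has a subsequence of this form with $\|h_j\|_Q=1$, so the expansion follows. $\square$

3.2.2. *Necessary and sufficient conditions.* Let $\bar f\in F_{ad}$ be stationary. To account for the curvature of $F_{ad}$, we use a variant of the functional of Christof and Wachsmuth [9], with the control cost included as in a second subderivative [20]:

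$$
\kappa(h)=\inf\Big\{\liminf_{j\to\infty}\Big(\frac2{t_j}(\bar d,h_j)_Q+\lambda_f\|h_j-h\|_Q^2\Big):\ t_j\downarrow0,\ h_j\rightharpoonup h,\ \bar f+t_jh_j\in F_{ad}\Big\}.
$$

Here $\inf\emptyset=\infty$. By (3.3), $\kappa\ge0$. Moreover, $\kappa(h)=\infty$ unless $h$ is tangent to $F_{ad}$ at $\bar f$ and $(\bar d,h)_Q=0$. Explicit formulas are given in Section 3.3.

**Theorem 3.5.** *Let $\bar f\in F_{ad}$ be regular in the sense of Definition 3.2.*

(a) *If $\bar f$ is a local minimizer of* (OCP), *then it is stationary and $\mathcal Q(h)+\kappa(h)\ge0$ for all $h\in\mathcal U$.*

(b) *Let $\lambda_f>0$. There is $\delta>0$ such that*
$$
\hat J(f)\ge\hat J(\bar f)+\frac\delta2\|f-\bar f\|_Q^2\qquad\forall f\in F_{ad}\text{ with }\|f-\bar f\|_Q\le\delta \tag{3.6}
$$
*if and only if $\bar f$ is stationary and $\mathcal Q(h)+\kappa(h)>0$ for all $h\in\mathcal U\setminus\{0\}$.*

*Proof.* In each implication, $\bar f$ is stationary by hypothesis or by local optimality. For sequences as in the definition of $\kappa(h)$, put
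$$\Delta_j=2\big(\hat J(\bar f+t_jh_j)-\hat J(\bar f)\big)/t_j^2.$$
Since $\|h_j\|_Q^2=\|h\|_Q^2+\|h_j-h\|_Q^2+o(1)$, Theorem 3.4 gives
$$
\Delta_j=\mathcal Q(h)+\frac2{t_j}(\bar d,h_j)_Q+\lambda_f\|h_j-h\|_Q^2+o(1). \tag{3.7}
$$
Local optimality implies $\liminf\Delta_j\ge0$, and (3.6) implies $\liminf\Delta_j\ge\delta\|h\|_Q^2$. Taking the infimum over all sequences proves (a) and the necessity in (b).

Suppose that the strict inequality holds but (3.6) fails for every $\delta$. Then there are such sequences with $\|h_j\|_Q=1$ and $\limsup\Delta_j\le0$. By (3.7), $\mathcal Q(h)+\kappa(h)\le0$, so $h=0$. Now (3.7) and (3.3) give $\liminf\Delta_j\ge\lambda_f>0$, a contradiction. $\square$

3.2.3. *Sharpness of the condition on the target.*

**Theorem 3.6.** *Let $\Omega$ be the unit ball, $y_0=0$, $\lambda_T=\lambda_Q=1$ and $\lambda_f>0$. Let $\nu=\nu(s)$ be smooth and nondecreasing, with $\nu=1$ on $[0,1]$ and $\nu=2$ on $[2,\infty)$. For each $\theta\in[0,1/2)$, there are $y_T\in V^\theta$, a smooth $y_Q$ and a closed hyperplane $F_{ad}$ with the following property. The control $\bar f=0$ is stationary and $\mathcal Q(h)\ge\lambda_f\|h\|_Q^2$ on $\mathcal U$, but $\bar f$ is not a local minimizer.*

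Note that Assumptions 2.1–2.3 and (1.2) hold in this example.

*Proof.* We have $\bar y=0$, $\bar A=I$ and $F_{\xi\xi}(0)=0$. The last term of (3.5) thus vanishes, which gives the bound on $\mathcal Q$.

*The targets.* Fix $0<\varepsilon<1/2-\theta$, and let $\mathbf k=(0,0,1)$. For $\tau<0$, let $\Psi(\cdot,\tau)$ be the heat extension of $|x|^{-\varepsilon}$ on $\mathbb R^3$ at time $-\tau$. The field $\Pi=\operatorname{curl}(\Psi\mathbf k)$ is smooth on $\{\tau\le0\}$ except at the origin, and
$$
-\Pi_\tau+\operatorname{curl}\operatorname{curl}\Pi=0,\qquad\Pi(rx,r^2\tau)=r^{-1-\varepsilon}\Pi(x,\tau).
$$
Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $0$, and put
$$
\bar\varphi(x,t)=\operatorname{curl}\big(\chi(x)\Psi(x,t-T)\mathbf k\big),\qquad y_T=-\bar\varphi(T),\qquad y_Q=\bar\varphi_t-\operatorname{curl}\operatorname{curl}\bar\varphi .
$$
Then $y_Q$ is smooth and divergence-free. By homogeneity and $\varepsilon<1/2$, the field $\bar\varphi$ belongs to $W(0,T)$, so it is the adjoint state.

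Decompose $\chi|x|^{-\varepsilon}$ by a dyadic partition of unity. This writes $y_T$ as a sum of fields with $\mathcal H$-norm $O(2^{-i(1/2-\varepsilon)})$ and $V$-norm $O(2^{i(1/2+\varepsilon)})$. Their $V^\theta$-norms are summable, so $y_T\in V^\theta$. We choose
$$F_{ad}=\{f\in\mathcal U:(\bar\varphi,f)_Q=0\},$$
for which $\bar f=0$ is stationary.

*A profile.* For smooth divergence-free fields $Z$ with compact support in $\mathbb R^3\times(-\infty,0]$, define
$$
\mathcal I(Z)=\iint\big(F(\operatorname{curl}Z)-\operatorname{curl}Z\big)\cdot\operatorname{curl}\Pi,\qquad\ell(Z)=\int_{\mathbb R^3}\Pi(x,0)\cdot Z(x,0)\,dx .
$$
We construct $Z$ with $\mathcal I(Z)=-\ell(Z)>0$.

Choose a point $\zeta_0$ in $\{\tau<0\}$ with $c=\operatorname{curl}\Pi(\zeta_0)\ne0$. Choose $s_0$ with $\nu'(s_0)>0$ and $\nu''(s_0)>0$, which is possible because $(\nu')^2$ has positive derivative somewhere. At $s_0c/|c|$, the Hessian of $\xi\mapsto F(\xi)\cdot c/|c|$ has the positive eigenvalues $2\nu'+s_0\nu''$, $\nu'$ and $\nu'$.

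Let $Z_a=s_0|c|^{-1}\operatorname{curl}(\chi_0\Psi\mathbf k)$, where $\chi_0\in C_c^\infty(\{\tau<0\})$ equals $1$ near $\zeta_0$. The second derivative of $\mathcal I$ at $Z_a$ is positive in every nonzero direction supported close enough to $\zeta_0$. Since $\mathcal I$ is odd, there are $\tau_1<0$ and a field $Z_1$ supported in $\{\tau<\tau_1\}$ with $\mathcal I(Z_1)>0$.

Next, let $v(x)=-\chi_1(|x|)\Pi(x,0)$, where $0\le\chi_1\in C_c^\infty(0,\infty)$ is nonzero and so small that $|\operatorname{curl}v|\le1$. This field is divergence-free because $\Pi(x,0)\perp x$. Take a smooth $\eta$ supported in $(\tau_1,0]$ with $0\le\eta\le1=\eta(0)$, and put $Z_2=\eta(\tau)Lv(x/L)$. Since $|\operatorname{curl}Z_2|\le1$ and the supports are disjoint,
$$\mathcal I(Z_1+Z_2)=\mathcal I(Z_1),\qquad \ell(Z_1+Z_2)=-c_1L^{3-\varepsilon}$$
with some $c_1>0$. For a suitable $L>0$, the field $Z=Z_1+Z_2$ is as required.

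*Concentration.* For small $r$, the field $w_r(x,t)=rZ(x/r,(t-T)/r^2)$ is the state of the control $h_r=\partial_tw_r+\operatorname{curl}F(\operatorname{curl}w_r)$. Scaling and integration by parts give
$$
\|h_r\|_Q^2=Cr^3,\qquad(\bar\varphi,h_r)_Q=r^{3-\varepsilon}\big(\ell(Z)+\mathcal I(Z)\big)=0 .
$$
Thus $h_r\in F_{ad}$ and $h_r\to0$. By (3.2),
$$\hat J(h_r)-\hat J(0)=O(r^3)-r^{3-\varepsilon}\mathcal I(Z)<0$$
for all small $r$. $\square$

**3.3. Particular sets of admissible controls.** The three sets discussed in [15] have the form $F_{ad}=\{f\in\mathcal U:f(t)\in\mathbb K\text{ a.e.}\}$, with

(i) $\mathbb K=\mathcal H$;

(ii) $\mathbb K=\{v\in\mathcal H:\|v\|\le\gamma\}$, where $\gamma>0$;

(iii) $\mathbb K=\{\sum_{i=1}^ku_ie_i:\alpha_i\le u_i\le\beta_i\}$, where $e_i\in\mathcal H$ and $\alpha_i<\beta_i$ are real numbers.

Let $T_{\mathbb K}$ denote the tangent cone. For a stationary control, define
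$$
\mathcal C=\{h\in\mathcal U:h(t)\in T_{\mathbb K}(\bar f(t))\text{ and }(\bar d(t),h(t))=0\text{ a.e.}\}.
$$
Put $\mu(t)=\|\bar d(t)\|/\gamma$ in case (ii), and $\mu=0$ in cases (i) and (iii).

**Corollary 3.7.** *In these three cases,*
$$\kappa(h)=\int_0^T\mu(t)\|h(t)\|^2dt\quad\text{for }h\in\mathcal C,\qquad\kappa(h)=\infty\quad\text{otherwise}.$$
*Hence, if $\lambda_f>0$, a regular stationary control satisfies (3.6) if and only if*
$$
\mathcal Q(h)+\int_0^T\mu(t)\|h(t)\|^2\,dt>0\qquad\forall h\in\mathcal C\setminus\{0\}.
$$

*Proof.* Inequality (3.3) holds pointwise in time, and every tangent direction satisfies $h(t)\in T_{\mathbb K}(\bar f(t))$ a.e. Thus $\kappa=\infty$ outside $\mathcal C$. Let $h\in\mathcal C$.

Case (i): Here $\bar d=0$, and we take $h_j=h$.

Case (ii): We have $\bar d=-\mu\bar f$ with $\mu\in L^\infty(0,T)$, and $\|\bar f(t)\|=\gamma$ wherever $\mu(t)>0$. For feasible sequences,
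$$
\frac2{t_j}(\bar d,h_j)_Q=\int_0^T\mu\Big(\|h_j\|^2+\frac{\gamma^2-\|\bar f+t_jh_j\|^2}{t_j^2}\Big)dt .
$$
Weak lower semicontinuity gives the lower bound for $\kappa(h)$. For the upper bound, let $\bar f(t)+t_jh_j(t)$ be the projection of $\bar f(t)+t_jh(t)$ onto $\mathbb K$. Then $\|h_j(t)\|\le\|h(t)\|$ and $h_j(t)\to h(t)$ a.e., so $h_j\to h$ in $\mathcal U$. Wherever $\mu>0$, we have $h(t)\perp\bar f(t)$, so the projection has norm $\gamma$. The lower bound is therefore attained.

Case (iii): Put $h_j(t)=h(t)$ if $\bar f(t)+t_jh(t)\in\mathbb K$, and $h_j(t)=0$ otherwise. Since $\mathbb K$ is a polytope, $h_j\to h$ by dominated convergence. Also $(\bar d,h_j)_Q=0$, so $\kappa(h)=0$. $\square$

It remains to discuss (1.2). In case (iii), it holds on all of $F_{ad}$ if $e_i\in L^p(\Omega)^3$ for some $p>3$. The same is true for any admissible set contained in $L^\infty(Q)^3$. Under Assumptions 2.2 and 2.3 and $y_T\in V^{1/2}$, Theorem 3.5 then applies to every admissible control.

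For cases (i) and (ii), we use the idea that a small adjoint state certifies global optimality; see [2] for semilinear equations.

**Theorem 3.8.** *Consider case (i) or (ii), with Assumptions 2.2 and 2.3, $y_T\in V$ and $\lambda_f>0$. Put*
$$\varrho=\lambda_Q\|G(0)-y_Q\|_Q+\lambda_T\|G(0)(T)-y_T\|_V.$$
*There is $c>0$, independent of $\lambda_f,\gamma,y_Q,y_T$, with the following property. If $\varrho\le c\min\{\lambda_f,\lambda_f^{3/2}\}$, then* (OCP) *has a unique optimal control $\bar f$. It satisfies (1.2), and*
$$
\hat J(f)\ge\hat J(\bar f)+\frac{\lambda_f}4\|f-\bar f\|_Q^2\qquad\forall f\in F_{ad}.
$$

*Proof.* The set $F_1=\{f\in F_{ad}:\|f\|_{L^\infty(0,T;V)}\le1\}$ is convex and weakly compact in $\mathcal U$, and it is bounded in $L^\infty L^6$. By Lemma 2.4, $\hat J$ has a minimizer $\bar f$ on $F_1$. Since $0\in F_1$, we have $\lambda_f\|\bar f\|_Q^2\le2\hat J(0)\lesssim\varrho^2$. By (3.4),
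$$\|\bar y-G(0)\|_{\mathcal Y}\lesssim\varrho\lambda_f^{-1/2}.$$
Theorem 2.8 and Lemma 2.7, applied to the adjoint equation, give
$$
\|\bar\varphi\|_{\mathcal Y}\lesssim\varrho(1+\lambda_f^{-1/2})\le2c\lambda_f .
$$
For small $c$, it follows that $\|\bar\varphi(t)\|_V\le\lambda_f$ for all $t$.

The projection of $-\bar\varphi/\lambda_f$ onto $F_{ad}$ is obtained by multiplication with a function of $t$ taking values in $[0,1]$. It therefore lies in $F_1$ and coincides with the projection onto $F_1$. By stationarity on $F_1$, the latter is $\bar f$. Hence (3.3) holds on all of $F_{ad}$.

Finally, (2.5) and (3.4) give
$$|(\mathcal R(h),\operatorname{curl}\bar\varphi)_Q|\lesssim\|\bar\varphi\|_{\mathcal Y}\|h\|_Q^2\qquad\forall h\in\mathcal U.$$
For small $c$, the growth inequality follows from (3.2), and it implies uniqueness. $\square$

Without such a smallness condition, we do not know whether optimal controls satisfy (1.2) in cases (i) and (ii). In case (i), with a target $y_Q$ that is $H^1$ in time, quadratic growth forces (1.2) away from the endpoints of the time interval.

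**Proposition 3.9.** *Consider case (i), with Assumptions 2.2 and 2.3, $\lambda_f>0$ and $y_Q\in H^1(0,T;\mathcal H)$. If $\bar f\in\mathcal U$ satisfies (3.6), then $\bar f\in L^\infty_{\rm loc}(0,T;L^{7/2}(\Omega)^3)$.*

*Proof.* Let $\eta\in C_c^\infty(0,T)$ and $\vartheta_\tau(t)=t+\tau\eta(t)$, with $|\tau|$ small. Since $\bar y\in\mathcal Y$, the field $y^\tau=\bar y\circ\vartheta_\tau$ is the state of
$$f^\tau=\bar f\circ\vartheta_\tau+\tau\eta'\,\bar y_t\circ\vartheta_\tau.$$
We have $y^\tau(T)=\bar y(T)$, and $f^\tau\to\bar f$ in $\mathcal U$.

The substitution $t'=\vartheta_\tau(t)$ shows that $\|f^\tau\|_Q^2$ and $\|y^\tau\|_Q^2$ are smooth in $\tau$. The derivative of $(y^\tau,y_Q)_Q$ is $(\bar y_t\circ\vartheta_\tau,\eta y_Q)_Q$. By the same substitution and the regularity of $y_Q$, this derivative is of class $C^1$. Thus $\tau\mapsto\hat J(f^\tau)$ is of class $C^2$ and has a local minimum at $0$. Now (3.6) gives $\|f^\tau-\bar f\|_Q=O(|\tau|)$. Choosing $\eta=1$ on compact intervals, we conclude that
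$$\bar\varphi=-\lambda_f\bar f\in H^1_{\rm loc}(0,T;\mathcal H).$$

The adjoint equation gives
$$\underline\nu\|\operatorname{curl}\bar\varphi\|^2\le\big(\|\bar\varphi_t\|+\lambda_Q\|\bar y-y_Q\|\big)\|\bar\varphi\|,$$
so $\bar\varphi\in L^4_{\rm loc}(0,T;L^6)$. Let $m_\tau$ be the mean of $\bar\varphi$ over $(t,t+\tau)$. Locally uniformly in $t$, we have $\|m_\tau\|_{L^6}\lesssim\tau^{-1/4}$ and $\|\bar\varphi(t)-m_\tau\|\lesssim\tau^{1/2}$. For large $k$ and $\tau=k^{-8/5}$, Chebyshev's inequality yields
$$
|\{x:|\bar\varphi(x,t)|>k\}|\lesssim\tau k^{-2}+\tau^{-3/2}k^{-6}=2k^{-18/5}.
$$
Since $7/2<18/5$, the assertion follows. $\square$
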